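\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\innerp}[2]{\langle #1, #2\rangle}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}
\title{Calming Down One Dimension at a Time: A Short Proof of Calmness for Polyhedral Seminorm Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many recovery methods minimize a seminorm $\Omega$ with a polyhedral unit ball subject to measurements $\bA\bx=\bb$. Gutierrez, Lerman and Stewart showed that the set of minimizers is calm with respect to $\bA$ at every full-rank matrix for which the minimum is positive. We give a half-page proof that needs only linear algebra and the pigeonhole principle. It invokes no error bound, duality or theory of set-valued maps. The idea is to project the perturbed minimizers onto a smallest feasible affine subspace that they approach at a linear rate. These projections turn out to be exact minimizers. The proof does not require the minimum to be positive, and it applies equally to nonconvex piecewise affine objectives.
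\end{abstract}

\section{Introduction}
A common way to select a solution of an underdetermined system $\bA\bx=\bb$, with $\bA\in\R^{m\times n}$, is to solve
\begin{equation}\label{eq:problem}
	\min_{\bA\bx=\bb}\Omega(\bx)
\end{equation}
for a seminorm $\Omega$ that favors the expected structure of the signal. Compressed sensing uses the $\ell_1$ norm \cite{CRT,Donoho}, and imaging often uses anisotropic total variation. Both have polyhedral unit balls. Since the matrix $\bA$ is seldom known exactly, one would like to know how far an error in it can move the minimizers.

Herman and Strohmer \cite{HS} studied this question for $\ell_1$ recovery under restricted isometry assumptions. C\'anovas et al.\ \cite{CHPT} treated perturbations of all the data of a linear program with a unique solution. The recent stability results for \eqref{eq:problem} in \cite{NPVV,YYZ} keep $\bA$ fixed. Gutierrez, Lerman and Stewart \cite{GLS} allowed both errors in $\bA$ and multiple minimizers. They proved that if $\Omega$ has a polyhedral unit ball, then the solution map is calm at each full-rank matrix with a positive minimum value. Their proof applies two theorems of Klatte and Kummer \cite{KK}, one on argmin maps and one on intersections of calm maps. It checks the hypotheses for several auxiliary maps by means of polyhedral mappings, principal angles and a subdifferential criterion for error bounds.

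The shortest route to this theorem that we know from earlier work follows a classical pattern in linear programming (see Robinson \cite{Rob73,Rob77}). One first notes that a perturbed minimizer is nearly feasible and nearly optimal for the original problem. One then concludes that it is near the solution set by quoting Hoffman's error bound \cite{Hoffman}, or a relative such as the weak sharpness of linear programs \cite{MM,BF} or the calmness of polyhedral maps \cite{Rob81}. The first step is easy, and the quoted theorem carries the difficulty. Its usual proofs rest on a structural result about polyhedra, such as the description of their normal cones, their representation by vertices, or duality (see, e.g., \cite{Hoffman,BT}).

We keep the easy step, whose two estimates also appear in \cite[Section 3.1]{GLS}, and replace the quoted theorem and the theory behind it by one paragraph about an affine subspace of least dimension. Lowering the dimension by imposing one more equality is an old device, familiar from the proof that a linear program has a basic optimal solution, and induction has been used to prove error bounds before (see, e.g., \cite{LL}). Our contribution is the short argument that results here, which we have not found in the literature. The small gains in generality that come with it could also be obtained from known error bounds for piecewise affine functions \cite{Rob81,Dolgopolik}.

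Section~\ref{sec:background} sets up the problem. Section~\ref{sec:proof} states and proves the theorem without appeal to any of the works above. Section~\ref{sec:conclusion} gives an explicit constant and discusses the hypotheses.

\section{Background}\label{sec:background}
We write $\norm{\cdot}$ for the Euclidean norm of a vector and for the spectral norm of a matrix, and $d(\bx,X)$ for the Euclidean distance from a point to a set.

\subsection{The Solution Map and Calmness}
Fix $\bb\in\R^m$. The feasible set and the solution set of \eqref{eq:problem} are
\[
	M(\bA)=\{\bx\in\R^n\mid\bA\bx=\bb\}
	\quad\text{and}\quad
	S(\bA)=\argmin_{\bx\in M(\bA)}\Omega(\bx).
\]
\begin{definition}
The map $S$ is calm at $(\bA_0,\bx_0)$, where $\bx_0\in S(\bA_0)$, if for some constant $L$ and some neighborhoods $U$ of $\bA_0$ and $V$ of $\bx_0$,
\begin{equation}\label{eq:calm}
	d(\bx,S(\bA_0))\le L\norm{\bA-\bA_0}
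	\quad\text{for all }\bA\in U\text{ and }\bx\in S(\bA)\cap V.
\end{equation}
\end{definition}

\subsection{Polyhedral Seminorms}
Suppose that the unit ball of the seminorm $\Omega$ is the intersection of finitely many half spaces $\innerp{\ba_i}{\bx}\le\beta_i$, with $\ba_i\ne\boldsymbol{0}$. The ball contains a small positive multiple of each $\ba_i$, so $\beta_i>0$. Let $\cC$ be the finite set consisting of $\boldsymbol{0}$ and the vectors $\ba_i/\beta_i$. Then
\begin{equation}\label{eq:max}
	\Omega(\bx)=\max_{\bc\in\cC}\innerp{\bc}{\bx},
\end{equation}
since both sides are nonnegative, and each is at most $t>0$ exactly when $\bx/t$ lies in the ball. In particular, $\Omega$ is Lipschitz with constant $C_\Omega=\max_{\bc\in\cC}\norm{\bc}$.

\subsection{Right Inverses}
A matrix $\bA$ of rank $m$ has the right inverse $\bA^\dagger=\bA^T(\bA\bA^T)^{-1}$. This expression is continuous on the open set where $\det(\bA\bA^T)\neq0$. Hence it is defined and bounded near any matrix of rank $m$.

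\section{The Main Theorem and its Proof}\label{sec:proof}

\begin{theorem}\label{thm:main}
Let $m\le n$, let $\bb\in\R^m$ and let $\Omega$ be a seminorm on $\R^n$ with a polyhedral unit ball. If $\bA_0\in\R^{m\times n}$ has full rank and $\bx_0\in S(\bA_0)$, then $S$ is calm at $(\bA_0,\bx_0)$. In fact, for every bounded $V\subset\R^n$ there is a constant $L$ such that \eqref{eq:calm} holds with $U=\R^{m\times n}$.
\end{theorem}

We denote the minimum value by $\mu_0=\Omega(\bx_0)$. The main theorem of \cite{GLS} is the first assertion under the additional hypothesis $\mu_0>0$.

We argue by contradiction. If no $L$ works for some bounded $V$, then for each $k\ge1$ there are $\bA_k$ and $\bx_k\in S(\bA_k)\cap V$ with
\begin{equation}\label{eq:bad}
	d(\bx_k,S(\bA_0))>k\epsilon_k,
	\quad\text{where }\epsilon_k=\norm{\bA_k-\bA_0}.
\end{equation}
The left side is at most $\norm{\bx_k-\bx_0}$, which is bounded, so $\epsilon_k\to0$. Below, $O(\epsilon_k)$ denotes a quantity whose size is at most a constant times $\epsilon_k$ for all large $k$.

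\subsection{$\bx_k$ is Nearly Optimal and Nearly Feasible}\label{sec:near}
For large $k$, the matrices $\bA_k^\dagger$ exist and are uniformly bounded. Since $\bA_0\bx_0=\bA_k\bx_k=\bb$,
\begin{equation}\label{eq:points}
	\bx_0+\bA_k^\dagger(\bA_0-\bA_k)\bx_0\in M(\bA_k),
	\qquad
	\bx_k+\bA_0^\dagger(\bA_k-\bA_0)\bx_k\in M(\bA_0).
\end{equation}
Both correction terms are $O(\epsilon_k)$. As $\bx_k$ minimizes the Lipschitz function $\Omega$ over $M(\bA_k)$, we obtain
\begin{equation}\label{eq:near}
	\Omega(\bx_k)\le\mu_0+O(\epsilon_k),
	\qquad
	d(\bx_k,M(\bA_0))=O(\epsilon_k).
\end{equation}

\subsection{A Projection of $\bx_k$ is Exactly Optimal}\label{sec:exact}
Among the affine subspaces $\cU\subseteq M(\bA_0)$ such that $d(\bx_k,\cU)=O(\epsilon_k)$ along some subsequence, choose one of \emph{least dimension}. This is possible because $M(\bA_0)$ qualifies. Pass to the corresponding subsequence and let $\by_k=\bx_k+O(\epsilon_k)$ be the orthogonal projection of $\bx_k$ onto $\cU$. Since $\by_k\in M(\bA_0)$, the definition of $\mu_0$ and \eqref{eq:near} give
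\begin{equation}\label{eq:gap}
	\mu_0\le\Omega(\by_k)\le\mu_0+O(\epsilon_k).
\end{equation}
The set $\cC$ in \eqref{eq:max} is finite, so along a further subsequence $\Omega(\by_k)=\innerp{\bc}{\by_k}$ for one fixed $\bc$.

The function $\innerp{\bc}{\cdot}$ is constant on $\cU$. Otherwise, there is a vector $\bu$ parallel to $\cU$ with $\innerp{\bc}{\bu}=1$, and the points
\[
	\by_k-\bigl(\Omega(\by_k)-\mu_0\bigr)\bu=\bx_k+O(\epsilon_k)
\]
lie in the lower-dimensional affine subspace $\{\by\in\cU\mid\innerp{\bc}{\by}=\mu_0\}$, contrary to the choice of $\cU$.

Thus $\Omega(\by_k)$ does not depend on $k$, and letting $k\to\infty$ in \eqref{eq:gap} shows that it equals $\mu_0$. Hence $\by_k\in S(\bA_0)$, and $d(\bx_k,S(\bA_0))=O(\epsilon_k)$ along our subsequence. This contradicts \eqref{eq:bad} and proves Theorem~\ref{thm:main}. \qed

\section{Conclusion}\label{sec:conclusion}
The proof uses only two properties of $\Omega$: it is Lipschitz, and at each point it agrees with one of finitely many linear functions. Affine functions serve just as well. Theorem~\ref{thm:main} therefore holds for every Lipschitz piecewise affine objective with finitely many pieces, including the nonconvex capped $\ell_1$ penalty $\sum_i\min(|x_i|,1)$.

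Although we argued by contradiction, running the dimension reduction forward yields a calmness constant. Let $\cC_0=\{\bc\in\cC\mid\innerp{\bc}{\bx_0}=\mu_0\}$, and let $V$ be a ball about $\bx_0$ whose radius $r$ is so small that on $V$ the maximum in \eqref{eq:max} is attained in $\cC_0$. For $I\subseteq\cC_0$ put $N_I=\ker\bA_0\cap I^\perp$. Let $\gamma$ be the least nonzero length of the orthogonal projection of a vector of $\cC_0$ onto one of the spaces $N_I$ (or $\gamma=1$ if all these projections vanish), and put $q=1+C_\Omega/\gamma$. Then \eqref{eq:calm} holds with
\[
	L=3q^{\,n-m}\norm{\bA_0^\dagger}\,(\norm{\bx_0}+r)
\]
on any neighborhood $U$ of $\bA_0$ consisting of full-rank matrices with $\norm{\bA^\dagger}\le2\norm{\bA_0^\dagger}$.

To see this, take $\bA\in U$ and $\bx\in S(\bA)\cap V$, and set $\rho=\norm{\bA_0^\dagger}(\norm{\bx_0}+r)\norm{\bA-\bA_0}$. By the formulas in \eqref{eq:points}, the projection $\by$ of $\bx$ onto $M(\bA_0)=\bx_0+N_\emptyset$ is within $\rho$ of $\bx$, and its gap $g=\Omega(\by)-\mu_0$ is at most $3C_\Omega\rho$. Projections onto affine subspaces through $\bx_0$ preserve $V$. As long as $\by\in(\bx_0+N_I)\cap V$ has gap $g>0$, choose $\bc\in\cC_0$ with $\innerp{\bc}{\by-\bx_0}=g$, add it to $I$, and project $\by$ onto the new space $\bx_0+N_I$. This step moves $\by$ by at most $g/\gamma$, leaves a gap of at most $qg$ and lowers the dimension by one. We thus reach $S(\bA_0)$ in at most $n-m$ steps, and
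\[
	d(\bx,S(\bA_0))\le\rho+\frac{3C_\Omega\rho}{\gamma}\sum_{j=0}^{n-m-1}q^j
	=\rho+3\rho\,(q^{\,n-m}-1)\le3q^{\,n-m}\rho.
\]
We do not claim that this constant is sharp.

Finally, neither the rank hypothesis nor the polyhedral one can be dropped. For the first, take $\Omega=\norm{\cdot}_1$ on $\R^2$, $\bb=(1,0)$ and
\[
	\bA_t=\begin{pmatrix}1&0\\-t^3&t^2\end{pmatrix},\qquad t\ge0.
\]
Then $S(\bA_t)=\{(1,t)\}$, whereas $\norm{\bA_t-\bA_0}=O(t^2)$ as $t\to0$. For the second, take $\Omega=\norm{\cdot}_4$ on $\R^2$, $b=1$ and $\bA_t=(1,t)$ with $t\geq 0$. The Lagrange condition $x_2^3=tx_1^3$ gives
\[
	S(\bA_t)=\left\{\frac{(1,\,t^{1/3})}{1+t^{4/3}}\right\},
\]
so a perturbation of size $t$ moves the minimizer by about $t^{1/3}$. The extension to all seminorms considered in \cite{GLS} is therefore false.

\end{document}
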